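# The Optimal Price of Anarchy of Voting Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the voting bandits of Kozik, Yachbes and Ngo, $N$ agents vote over $K$ arms for $T$ rounds, and an aggregator that sees only the votes pulls one arm for everyone. They showed that under random sampling, no-regret voters can lose a factor linear in $N$ in social welfare, and asked whether another aggregator can remove this loss. We answer this question. Suppose that each agent's range of mean rewards is at least $\theta$ times any other's, and let $m=\min\{N,K\}$. We construct aggregators whose price of anarchy, over all no-regret behavior, comes arbitrarily close to $m/(1+(m-1)\theta)$. This value is exactly optimal whenever $N\le K$ or $K$ divides $N$. For equal ranges, as in their example, it equals $1$, and individual regret $R$ implies social welfare regret $O(N^{3/2}\sqrt{KT(R+K^3\log T)})$. A lower bound shows that the dependence $\sqrt{KRT}$ is optimal. The same method asymptotically maximizes Nash social welfare when every agent's worst arm has mean zero.

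## 1 Introduction

A town that repeatedly picks a public project learns about its residents through their ballots. A ballot names one option and does not show how much the voter likes the others. A project that is everyone's close second choice may therefore never receive a vote. *Can a voting system find such a project if all it knows about the voters is that they have little regret?*

[Kozik et al.] model this situation as *voting bandits*. Their Explore-First strategy gives each agent regret $\widetilde O(\sqrt{KT}/N)$ with respect to the aggregator (their Theorem 5.4). However, when the aggregator follows a random vote, no-regret agents can miss the Nash welfare optimum (their Theorem 7.1). They can also suffer a price of anarchy of order $N$ and social welfare regret of order $NT$ (their Theorem 8.1). The authors suggest that votes are an informational bottleneck, and ask whether a more elaborate aggregator can do better.

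**This work.** We keep their ballots, feedback and definition of regret, and change only the aggregator. Our aggregator makes no payments and sees no rewards. The agents may use any algorithms and may collude. We assume only a bound on each agent's expected regret at the final round.

Call an instance *$\theta$-balanced* if each agent's gap between its best and worst mean is at least $\theta$ times any other agent's. Put
$$m=\min\{N,K\},\qquad \kappa=\frac{m}{1+(m-1)\theta}.$$
Our positive results are the following.

1. The votes of any no-regret agent reveal its whole vector of means, up to shift and scale (Theorem 3.5).
2. The price of anarchy can be brought arbitrarily close to $\kappa$ (Theorem 4.2). The bad example of [Kozik et al.] has $\theta=1$, so its price of anarchy falls from order $N$ to $1$.
3. For $\theta=1$, individual regret $R$ implies social welfare regret $O(N^{3/2}\sqrt{KT(R+K^3\log T)})$ (Theorem 4.2).
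4. If every agent's worst arm has mean zero, a $1-o(1)$ fraction of the optimal Nash social welfare is attainable (Theorem 5.1).

Two negative results complement these.

1. No aggregator has price of anarchy below $\kappa$ when $m$ divides $N$, or below $\kappa/2$ in general (Theorem 6.1).
2. For $\theta=1$, social welfare regret $\Omega(N\min\{T,\sqrt{KRT}\})$ is unavoidable (Theorem 6.2).

### 1.1 Related Literature

The closest work is [B. Zhang et al., 2025]. Their principal learns the utilities of arbitrary no-regret agents using payments and signals, and then steers the agents to a good outcome. They assume regret bounds at all times and for each signal. We borrow their central idea, which is to use online learning to make an agent indifferent among its actions. [Yorulmaz and Başar, 2026] also use payments, in games of incomplete information. Money provides a reward of known sign and size. Our aggregator has no such reward: it does not know even one arm that an agent prefers to another. Lemmas 3.3 and 3.4 overcome this difficulty. For a fixed two-player game without payments, [Y. Zhang et al., 2025] show that steering an arbitrary no-regret learner with unknown payoffs is impossible in general.

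Our update rule is the second-order perceptron of [Cesa-Bianchi et al., 2005], in the form used for inverse linear optimization by [Sakaue, 2026]. The potential argument in Lemma 3.2 comes from that line of work. Measuring utility with lotteries goes back to [von Neumann and Morgenstern, 1944].

[Hossain et al., 2021] maximize Nash social welfare in multi-agent bandits with a planner who observes every reward. The price of anarchy over all no-regret play was introduced by [Blum et al., 2008]. Theorem 6.2 uses a quantitative form of the monotonicity argument of [Maskin, 1999].

## 2 Preliminaries

### 2.1 Voting Bandits

There are $N$ agents, $K\ge2$ arms and $T\ge 2$ rounds. Pulling arm $j$ gives agent $i$ an independent reward in $[0,1]$ with mean $\mu_{ij}$. Write $\mu_i=(\mu_{i1},\dots,\mu_{iK})$.

At round $t$, the aggregator's state determines a *rule* $f_t:[K]^N\to\Delta([K])$. The state depends only on past votes, past pulls and the aggregator's own coins. The agents cast votes $a^t\in[K]^N$, and an arm is drawn from $f_t(a^t)$.

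A *behavior* is any joint voting strategy. It may depend on the instance, the entire past, the current rule and shared randomness. Bandit feedback is a special case.

### 2.2 Regret and Welfare

**Definition 2.1 (Individual Regret w.r.t. Aggregator).** For $z\in\mathbb R^K$, let
$$G_i(z)=\max_{j\in[K]}\sum_{t=1}^T\big\langle z,\ f_t(j,a^t_{-i})-f_t(a^t)\big\rangle .$$
The regret of agent $i$ is $\mathrm{Reg}_i=\mathbb E[G_i(\mu_i)]$.

This is Definition 2.5 of [Kozik et al.]. It can be negative. Note that $G_i(cz+c'\mathbf 1)=cG_i(z)$ for $c\ge0$.

**Definition 2.2 (Welfare).** Social welfare, Nash social welfare and their optima are
$$\mathrm{SW}=\mathbb E\sum_i\sum_t\langle\mu_i,f_t(a^t)\rangle,\qquad \mathrm{OPT}=T\max_j\sum_i\mu_{ij},$$
$$\mathrm{NSW}=\mathbb E\prod_i\sum_t\langle\mu_i,f_t(a^t)\rangle,\qquad \mathrm{NSW}^*=T^N\max_{p\in\Delta([K])}\prod_i\langle\mu_i,p\rangle .$$
The social welfare regret is $\mathrm{OPT}-\mathrm{SW}$.

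Low individual regret is always attainable from bandit feedback.

**Fact 2.3.** *There is an absolute constant $C_1$ such that an agent running Exp3.P for $\tau$ rounds has regret at most $C_1\sqrt{K\tau\log K}$ over those rounds, against any aggregator and any other agents.*

Indeed, against adaptively chosen gains in $[0,1]$, Exp3.P has expected regret $O(\sqrt{K\tau\log K})$, with the maximum inside the expectation [Bubeck and Cesa-Bianchi, 2012, Section 3.2]. Let the gain of vote $j$ be the reward of an arm drawn from $f_t(j,a^t_{-i})$. By the Azuma–Hoeffding inequality, replacing gains by their conditional means costs $O(\sqrt{\tau\log K})$.

### 2.3 Price of Anarchy

Let $\mathrm{sp}(z)=\max_jz_j-\min_jz_j$, which is a seminorm. A vector is *normalized* if its minimum is $0$ and its maximum is $1$. For nonconstant $z$, put $\mathrm{nm}(z)=(z-\min_jz_j\cdot\mathbf 1)/\mathrm{sp}(z)$.

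Agent $i$ has *range* $\rho_i=\mathrm{sp}(\mu_i)$ and normalized means $v_i=\mathrm{nm}(\mu_i)$. If $\rho_i=0$, let $v_i$ be any normalized vector. For $\theta\in[0,1]$, an instance is $\theta$-balanced if $\rho_i\ge\theta\rho_{i'}$ for all $i,i'$. Every instance is $0$-balanced. Balance does not require the agents to agree about any arm.

**Definition 2.4 (Optimal Price of Anarchy).** For fixed $N$ and $K$,
$$\mathrm{PoA}^*(\theta)=\inf\ \sup\ \limsup_{T\to\infty}\ \mathrm{OPT}/\mathrm{SW}.$$
The infimum is over aggregators, one for each $T$. The supremum is over nonzero $\theta$-balanced instances and over behaviors, one for each $T$, with $\max_i\mathrm{Reg}_i\le o(T)$.

## 3 Elicit-First: Learning Preferences from Votes

**Notation.** Write $|z|_1$ and $|z|_2$ for the usual norms, and $\mathrm{abs}(z)$ for the coordinatewise absolute value. On $V=\{z\in\mathbb R^K:\sum_jz_j=0\}$, define the norm
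$$\|z\|=\mathrm{sp}(z)+|z|_2/\sqrt K .$$
For $z\in V$ we have $\max_j|z_j|\le\mathrm{sp}(z)\le\|z\|\le2\,\mathrm{sp}(z)$. A *unit vector* is a $w\in V$ with $\|w\|=1$. If its largest and smallest coordinates are at $h$ and $l$, define
$$\nu(w)=e_h-e_l+\frac{w}{\sqrt K\,|w|_2}.$$
Then $\nu(w)\in V$, $|\nu(w)|_1\le3$ and $\langle w,\nu(w)\rangle=1$. For all $z\in V$,
$$|\langle z,\nu(w)\rangle|\le\mathrm{sp}(z)+\frac{|\langle z,w\rangle|}{\sqrt K\,|w|_2}\le\|z\|.\tag{1}$$
All ties are broken by a fixed convention.

**Strategy: Elicit-First.** Fix an integer $n\ge1$ with $2Nn\le T$. Each agent in turn receives a block of $2n$ rounds in which only its vote counts. The block of agent $i$ has two phases.

*Indifference phase.* Set $A_0=I$ and $y_0=0$. For $s=1,\dots,n$:

- Choose a unit vector $w_s$ with $A_{s-1}^{-1}y_{s-1}\in\mathbb Rw_s$, and put $\nu_s=\nu(w_s)$.
- For each $j\in[K]$, define
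$$x_{s,j}=e_j-\tfrac1K\mathbf 1-w_{s,j}\nu_s,\qquad q_{s,j}=\tfrac14\Big(x_{s,j}+\mathrm{abs}(\nu_s)+\tfrac{4-|\nu_s|_1}{K}\mathbf 1\Big).$$
- If the agent votes $j$, pull an arm from $q_{s,j}$. Set $x_s=x_{s,j}$, $y_s=y_{s-1}+x_s$ and $A_s=A_{s-1}+x_sx_s^\top$.

*Sign phase.* Define the linear map $M:V\to V$ by $Mz=nz-\sum_{s=1}^n\langle z,\nu_s\rangle w_s$.

- Choose a unit vector $b$ minimizing $\|Mb\|$. Let its largest and smallest coordinates be at $h$ and $l$.
- Using fresh coins, draw $J$ uniformly from $[K]$, and let $S$ be $\{J\}$ or $[K]\setminus\{J\}$ with equal probability.
- For $n$ rounds, with this same $S$, pull $h$ if the vote lies in $S$ and $l$ otherwise.
- Set $\hat v_i=\mathrm{nm}(b)$ if $h$ was pulled at least $n/2$ times, and $\hat v_i=\mathrm{nm}(-b)$ otherwise.

After all $N$ blocks, the aggregator ignores the votes and pulls from a distribution $\hat p$ computed from $\hat v_1,\dots,\hat v_N$. Sections 4 and 5 specify $\hat p$.

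The strategy is well defined. Every $x_{s,j}$ lies in $V$, so $A_s$ and its inverse preserve $V$. The coordinates of $q_{s,j}$ sum to $1$, and they are nonnegative because $|w_{s,j}|\le1$ and $|\nu_s|_1\le3$. Directly from the definitions, for $z\in V$,
$$\langle w_s,x_{s,j}\rangle=0,\qquad |x_{s,j}|_2\le4,\qquad \sum_{s=1}^n\langle z,x_{s,j}\rangle=(Mz)_j.\tag{2}$$

**Goal.** We bound the error $\delta_i=\mathrm{sp}(\hat v_i-v_i)$ by the agent's regret. By (2), an agent whose centered means are parallel to $w_s$ is indifferent among all votes at step $s$. We first show that an agent with centered means $u$ gains little over voting uniformly. Next we show that $Mu$ can be small only if $u$ is near the line through $b$. Finally, we show that the regret pays both for $\|Mu\|$ and for mistakes in the sign phase.

For $z\in V$, let $D_s(z)=\|z\|-|\langle z,\nu_s\rangle|$. This is nonnegative by (1). The first three lemmas hold for every sequence of votes.

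**Lemma 3.1 (Deficits).** *For $z\in V$, we have $\sum_sD_s(z)\le\|Mz\|$. For every unit vector $u$, we have $\langle u,x_s\rangle^2\le32K\,D_s(u)$.*

*Proof.* The triangle inequality gives $\|Mz\|\ge n\|z\|-\sum_s|\langle z,\nu_s\rangle|$, which is the first claim.

Let $\lambda=|\langle u,w_s\rangle|/|w_s|_2$, and let $u^\perp$ be the Euclidean component of $u$ orthogonal to $w_s$. By (1), $|u|_2-\lambda\le\sqrt K\,D_s(u)$. Also $\lambda\le|u|_2\le\sqrt K$. Hence
$$|u^\perp|_2^2=(|u|_2-\lambda)(|u|_2+\lambda)\le2K\,D_s(u).$$
By (2), $\langle u,x_s\rangle^2=\langle u^\perp,x_s\rangle^2\le16|u^\perp|_2^2$. □

**Lemma 3.2 (Small Gain from Voting).** *Let $L=K\ln(1+8n)$. For every unit vector $u$,*
$$\langle u,y_n\rangle\le\frac{\|Mu\|}{16K}+129K^2L .$$

*Proof.* Let $\Phi_s=y_s^\top A_s^{-1}y_s$ and $\beta_s=x_s^\top A_{s-1}^{-1}x_s$. By (2), $x_s^\top A_{s-1}^{-1}y_{s-1}=0$. The Sherman–Morrison formula therefore gives
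$$\Phi_s-\Phi_{s-1}=\frac{\beta_s}{1+\beta_s}\le\ln(1+\beta_s)=\ln\frac{\det A_s}{\det A_{s-1}}.$$
Since $\operatorname{tr}A_n\le K+16n$ and $K\ge2$, we obtain $\Phi_n\le\ln\det A_n\le L$. By Lemma 3.1,
$$u^\top A_nu=|u|_2^2+\sum_s\langle u,x_s\rangle^2\le32K(1+\|Mu\|).$$
The Cauchy–Schwarz and AM–GM inequalities now give
$$\langle u,y_n\rangle\le\sqrt{32KL(1+\|Mu\|)}\le\frac{1+\|Mu\|}{16K}+128K^2L .$$
The claim follows because $1/(16K)\le K^2L$. □

The votes can move $w_s$ erratically. Even so, $M$ cannot nearly vanish on two different lines.

**Lemma 3.3 (Only One Line Survives).** *For every unit vector $u$, there is $\sigma\in\{\pm1\}$ with $\|u-\sigma b\|\le24\|Mu\|/n$.*

*Proof.* Choose $\alpha\in\mathbb R$ minimizing $\beta=\|u-\alpha b\|$. Then $\beta\le1$ and $\big||\alpha|-1\big|\le\beta$. Choosing $\sigma$ with $\sigma\alpha\ge0$ gives $\|u-\sigma b\|\le2\beta$. It suffices to show $\beta n\le12\|Mu\|$, and we may assume $\beta>0$.

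Let $z=(u-\alpha b)/\beta$. This is a unit vector, and $\|z\pm b\|\ge1$ by the choice of $\alpha$. For each $s$, one of the two signs satisfies
$$|\langle z\pm b,\nu_s\rangle|=\big||\langle z,\nu_s\rangle|-|\langle b,\nu_s\rangle|\big|=|D_s(b)-D_s(z)|\le D_s(b)+D_s(z).$$
As all deficits are nonnegative, it follows that
$$D_s(z+b)+D_s(z-b)+D_s(z)+D_s(b)\ge1 .$$
Summing over $s$ and applying Lemma 3.1 gives $n\le3\|Mz\|+3\|Mb\|$.

By the choice of $b$, we have $\|Mb\|\le\|Mu\|$. Since $|\alpha|\le2$, also $\beta\|Mz\|\le\|Mu\|+|\alpha|\|Mb\|\le3\|Mu\|$. Thus $\beta n\le12\|Mu\|$. □

Regret is measured only at the end. An agent could therefore build up negative regret against some votes in the first phase and spend it in the second. Drawing $S$ after the first phase prevents this in expectation.

**Lemma 3.4 (Regret Pays for Both Phases).** *Fix a unit vector $u$. Let $g=|u_h-u_l|$. Let $B$ count the sign-phase pulls of the arm in $\{h,l\}$ that is worse for $u$, taken to be $l$ in a tie. Then*
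$$\mathbb E\Big[\frac{\|Mu\|}{64K}+gB\Big]\le\mathbb E[G_i(u)]+33K^2L .$$

*Proof.* Rounds outside agent $i$'s block contribute nothing to $G_i$. Let $S^+$ be the set of votes that select the better arm in the sign phase. Compare the agent's votes with a fixed vote $j\in S^+$. By (2), the first phase contributes $\frac14((Mu)_j-\langle u,y_n\rangle)$. The second contributes $gB$. Hence
$$G_i(u)\ge\tfrac14\max_{j\in S^+}(Mu)_j-\tfrac14\langle u,y_n\rangle+gB.\tag{3}$$

Condition on everything before $S$ is drawn. This fixes $M$, $y_n$, $h$ and $l$. The law of $S$ is invariant under complementation, so $S^+$ has the same law as $S$. We claim that, conditionally,
$$\mathbb E\max_{j\in S^+}(Mu)_j\ge\frac{\|Mu\|}{8K}.\tag{4}$$

If $K=2$, then $w_s=\pm u$ for all $s$, so $Mu=0$ and (4) holds. Let $K\ge3$, and let $\zeta$ be the largest coordinate of $Mu$, attained at $j^*$. The coordinates of $Mu$ sum to zero, so the singletons $\{J\}$ contribute zero on average. The maximum over $[K]\setminus\{J\}$ is $\zeta$ when $J\ne j^*$, and is at least $-\zeta/(K-1)$ when $J=j^*$. The left side of (4) is thus at least
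$$\frac12\Big(\frac{K-1}K-\frac1{K(K-1)}\Big)\zeta=\frac{K-2}{2(K-1)}\,\zeta\ge\frac\zeta4 .$$
Every coordinate of $Mu$ is at least $-(K-1)\zeta$, so $\|Mu\|\le2\,\mathrm{sp}(Mu)\le2K\zeta$. This proves (4).

Take expectations in (3), and apply (4) and Lemma 3.2. □

From now on, let $C_0=12288$ and $\Lambda=66K^3\ln(1+8T)$. We have not optimized these constants.

**Theorem 3.5 (Votes Reveal Preferences).** *Under Elicit-First, for every instance, every behavior and every agent $i$,*
$$\rho_i\,\mathbb E[\delta_i]\le\frac{C_0K}{n}\,(\mathrm{Reg}_i+\Lambda).$$

*Proof.* If $\rho_i=0$, then $\mathrm{Reg}_i=0$ and the claim holds. Otherwise write $\mu_i=cu+c'\mathbf 1$, with $u$ a unit vector and $c>0$. Then $\rho_i\le c\le2$, $v_i=\mathrm{nm}(u)$ and $\mathrm{Reg}_i=c\,\mathbb E[G_i(u)]$.

Take $\sigma$ from Lemma 3.3, and put $d=\|u-\sigma b\|$. We always have $\delta_i\le2$. There are three cases.

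- If $d\ge1/4$, then $\delta_i\le8d$.
- If $d<1/4$ and the sign phase selects $\sigma b$, then $\delta_i\le2\,\mathrm{sp}(\sigma b-u)/\mathrm{sp}(u)\le4d$.
- If $d<1/4$ and it selects $-\sigma b$, note that $\sigma(u_h-u_l)\ge\mathrm{sp}(b)-d>1/4$. So $g>1/4$, and the worse arm was pulled at least $n/2$ times. Hence $\delta_i\le2\le16gB/n$.

In every case, by Lemma 3.3,
$$\delta_i\le8d+\frac{16gB}n\le\frac{192\|Mu\|+16gB}{n}\le\frac{C_0K}n\Big(\frac{\|Mu\|}{64K}+gB\Big).$$
Take expectations, apply Lemma 3.4 and multiply by $c$. The result follows from $\rho_i\le c$ and $33cK^2L\le\Lambda$. □

## 4 Elicit-First Has a Small Price of Anarchy

The aggregator now has estimates of the normalized means, but it does not know the ranges. It needs one distribution that is good for all admissible ranges at once. Note that $1/\kappa=\theta+(1-\theta)/m$.

**Lemma 4.1 (One Distribution for All Ranges).** *For any normalized $\hat v_1,\dots,\hat v_N$, there is $p\in\Delta([K])$ such that, for all $\rho\in[\theta,1]^N$ and $j\in[K]$,*
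$$\sum_i\rho_i\langle\hat v_i,p\rangle\ge\frac1\kappa\sum_i\rho_i\hat v_{ij}.$$

*Proof. Case $m=K$.* Let $c_j=\sum_i\hat v_{ij}$ and $W_j=\sum_i\rho_i\hat v_{ij}\in[\theta c_j,c_j]$. Discard the arms with $c_j=0$, for which the claim is trivial. For the remaining arms, $W_k\ge\theta c_kW_j/c_j$. Therefore
$$\sum_kp_kW_k\ge W_jF_j(p),\qquad\text{where } F_j(p)=(1-\theta)p_j+\theta\,\frac{\langle c,p\rangle}{c_j}.$$
For any distribution $\pi$ on these arms, Cauchy–Schwarz gives
$$\sum_j\pi_jF_j(\pi)=(1-\theta)\sum_j\pi_j^2+\theta\Big(\sum_j\pi_jc_j\Big)\Big(\sum_j\frac{\pi_j}{c_j}\Big)\ge\frac{1-\theta}K+\theta .$$
The functions $F_j$ are linear and do not depend on $\rho$. By the minimax theorem, some $p$ has $F_j(p)\ge1/\kappa$ for all $j$.

*Case $m=N$.* Fix $\eta>0$. Put $U_i(p)=\langle\hat v_i,p\rangle$, $U(p)=\sum_iU_i(p)$ and
$$Y_i(p)=(1-\theta)U_i(p)+\theta U(p)+\eta.$$
By Kakutani's fixed point theorem, some $p$ maximizes the linear function $p'\mapsto\sum_iU_i(p')/Y_i(p)$ over $\Delta([K])$. At this $p$, for every $j$,
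$$\sum_i\frac{\hat v_{ij}}{Y_i}\le\sum_i\frac{U_i}{Y_i}\le\frac{U}{(1-\theta)U/N+\theta U+\eta}\le\kappa .$$
The middle step is Jensen's inequality for the concave function $x\mapsto x/((1-\theta)x+\theta U+\eta)$ on $x\geq 0$.

For $\rho\in[\theta,1]^N$ and every $i$,
$$\rho_iY_i\le\rho_iU_i+\theta\sum_{k\ne i}U_k+\eta\le\sum_k\rho_kU_k+\eta .$$
Combining the two displays gives $\sum_i\rho_i\hat v_{ij}\le\kappa\big(\sum_k\rho_kU_k+\eta\big)$. Take a limit point of these distributions as $\eta\to0$. □

**Theorem 4.2 (Main Theorem).** *Run Elicit-First with $\hat p$ given by Lemma 4.1. On every $\theta$-balanced instance and for every behavior,*
$$\mathrm{SW}\ \ge\ \Big(1-\frac{2Nn}T\Big)\frac{\mathrm{OPT}}\kappa-\frac{C_0KT}n\sum_{i=1}^N(\mathrm{Reg}_i+\Lambda).\tag{5}$$
*Consequently:*

1. $\mathrm{PoA}^*(\theta)\le\kappa$.
2. *For each $R\ge0$, there is an aggregator such that, on every $\theta$-balanced instance and for every behavior with $\max_i\mathrm{Reg}_i\le R$,*
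$$\mathrm{OPT}/\kappa-\mathrm{SW}\le O\Big(N^{3/2}\sqrt{KT(R+K^3\log T)}\Big).$$
*For $\theta=1$, the left side is the social welfare regret.*

*Proof.* Both $\hat v_i$ and $v_i$ have minimum $0$, so $z=\hat v_i-v_i$ satisfies $\min_jz_j\le0\le\max_jz_j$. As $\kappa\ge1$, it follows that $\langle z,\hat p\rangle-z_j/\kappa\le\delta_i$ for every $j$.

The vector of ranges is a nonnegative multiple of a vector in $[\theta,1]^N$, so Lemma 4.1 applies to it. Moreover, $\mu_i$ equals $\rho_iv_i$ plus a nonnegative multiple of $\mathbf 1$. Hence, for every $j$,
$$\sum_i\langle\mu_i,\hat p\rangle\ge\frac1\kappa\sum_i\mu_{ij}-\sum_i\rho_i\delta_i .$$
The last $T-2Nn$ rounds use $\hat p$, and the earlier rounds have nonnegative welfare. Theorem 3.5 now gives (5).

For part 1, fix $\gamma\in(0,1)$ and take $n=\lfloor\gamma T/(2N)\rfloor$ for large $T$. With sublinear regrets, (5) gives $\mathrm{SW}\ge(1-\gamma)\mathrm{OPT}/\kappa-o(T)$. Since $\mathrm{OPT}$ is linear in $T$, we get $\mathrm{PoA}^*(\theta)\le\kappa/(1-\gamma)$. Let $\gamma\to0$.

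For part 2, let $n^*=\sqrt{KT(R+\Lambda)/N}$. The claimed bound is $O(N^2n^*)$. If $n^*\ge T/(4N)$, any aggregator satisfies it, because $\mathrm{OPT}\le NT$. Otherwise $\sqrt{T/N}\le n^*<T/(4N)$, which forces $n^*\ge1$. Then $n=\lceil n^*\rceil\le2n^*$ satisfies $2Nn\le T$, and (5) gives
$$\frac{\mathrm{OPT}}\kappa-\mathrm{SW}\le2N^2n+\frac{C_0NKT(R+\Lambda)}n\le(4+C_0)N^2n^*.\qquad\square$$

Three cases illustrate the theorem. Fix $N$ and $K$, and let $\theta=1$.

- *Known means.* An agent who sees the current rule and best responds has $\mathrm{Reg}_i\le0$. The social welfare regret is then $O(\sqrt{T\log T})$.
- *Bandit feedback, known schedule.* Take $n=\lceil T^{2/3}\rceil$, and let each agent run Exp3.P in its own block. By Fact 2.3 and (5), individual regret is $O(T^{1/3})$ and social welfare regret is $O(T^{2/3})$. The guarantee of [Kozik et al.] for Explore-First is $\widetilde O(\sqrt T)$ individual regret, and its social welfare regret can be linear.
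- *Arbitrary learners.* Under any known bound $R=O(\sqrt T)$, the social welfare regret is $O(T^{3/4})$. The agents need to know nothing about the aggregator.

## 5 Elicit-First Maximizes Nash Social Welfare

Rescaling an agent's rewards does not change the Nash optimum, so no balance assumption is needed here. Shifting them can change the optimum, while leaving regret unchanged. We therefore assume that each agent's worst mean is zero, as in the counterexample in Theorem 7.1 of [Kozik et al.].

**Theorem 5.1.** *Suppose that $\min_j\mu_{ij}=0<\rho_i$ for all $i$. Run Elicit-First with $\hat p$ maximizing $\prod_i\langle\hat v_i,p\rangle$. For every behavior,*
$$\frac{\mathrm{NSW}}{\mathrm{NSW}^*}\ge1-\frac{2N^2n}T-\frac{2C_0NK}n\sum_i\frac{\mathrm{Reg}_i+\Lambda}{\rho_i}.$$
*In particular, if all regrets are at most a given $R=o(T)$ with $R\ge0$, then $n=\lceil\sqrt{KT(R+\Lambda)}\rceil$ makes this ratio tend to $1$.*

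*Proof.* The maximum of the product is positive. First-order optimality gives $\sum_i\hat v_{ij}/\langle\hat v_i,\hat p\rangle\le N$ for all $j$. Choosing $j$ with $\hat v_{ij}=1$ shows that $\langle\hat v_i,\hat p\rangle\ge1/N$. Likewise, a maximizer $p^*$ of $\prod_i\langle v_i,p\rangle$ has $\langle v_i,p^*\rangle\ge1/N$.

Every distribution $p$ satisfies $|\langle\hat v_i-v_i,p\rangle|\le\delta_i$. Put $\chi=\prod_i\max\{0,1-N\delta_i\}$. Then
$$\prod_i\langle v_i,\hat p\rangle\ge\chi\prod_i\langle\hat v_i,\hat p\rangle\ge\chi\prod_i\langle\hat v_i,p^*\rangle\ge\chi^2\prod_i\langle v_i,p^*\rangle .$$
Since $\mu_i=\rho_iv_i$, counting only the last $T-2Nn$ rounds gives
$$\frac{\mathrm{NSW}}{\mathrm{NSW}^*}\ge\mathbb E\Big[\Big(1-\frac{2Nn}T\Big)^N\chi^2\Big]\ge1-\frac{2N^2n}T-2N\sum_i\mathbb E[\delta_i].$$
Apply Theorem 3.5. □

## 6 No Aggregator Does Much Better

Both lower bounds use deterministic rewards. In each, the agents relabel their own rewards so that different instances produce the same law of votes. We write $\tau_k$ for the expected number of pulls of arm $k$.

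**Theorem 6.1 (Optimal Price of Anarchy).** *For every $\theta\in[0,1]$,*
$$\frac{\lfloor N/m\rfloor}{\lceil N/m\rceil}\,\kappa\le\mathrm{PoA}^*(\theta)\le\kappa .$$
*In particular, $\mathrm{PoA}^*(\theta)=m/(1+(m-1)\theta)$ whenever $N\le K$ or $K$ divides $N$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, first let $\theta>0$. Split the agents into $m$ groups of sizes $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$. For $k\in[m]$, define an instance $I_k$ in which group $j$ is rewarded only by arm $j$. That reward is $1$ if $j=k$ and $\theta$ otherwise. Each $I_k$ is $\theta$-balanced.

Let each agent run Exp3.P on the indicator that its reward is positive. By Fact 2.3 and the homogeneity of $G_i$, all regrets are sublinear. The law of the votes and pulls is the same in all $m$ instances.

For each $T$, some $k\in[m]$ has $\tau_k\le T/m$, and one such $k$ occurs for infinitely many $T$. In $I_k$, for those $T$, we have $\mathrm{OPT}\ge\lfloor N/m\rfloor T$ and
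$$\mathrm{SW}\le\lceil N/m\rceil\big(\tau_k+\theta(T-\tau_k)\big)\le\lceil N/m\rceil\,T/\kappa .$$
The case $\theta=0$ follows by letting $\theta\to0$, since every instance is $0$-balanced. □

Call an aggregator *$R$-feasible* if, on every instance, some behavior has $\max_i\mathrm{Reg}_i\le R$. This condition only excludes vacuous guarantees. Elicit-First is $0$-feasible, and by Fact 2.3 every aggregator is $C_1\sqrt{KT\log K}$-feasible.

**Theorem 6.2 (Optimal Rate).** *Let $N\ge2$, $K\ge3$ and $R>0$. For every $(R/2)$-feasible aggregator, there are an instance with all $\mu_i$ normalized and a behavior with $\max_i\mathrm{Reg}_i\le R$ such that*
$$\mathrm{OPT}-\mathrm{SW}\ge\frac N{48}\min\big\{T,\sqrt{KRT}\big\}.$$

*Proof.* Let $\varepsilon=\frac12\min\{1,\sqrt{KR/T}\}$, so the claimed bound is $\varepsilon NT/24$. Split the agents into groups of sizes $N_1=\lfloor N/2\rfloor\ge N/3$ and $N_2=N-N_1$. In instance $I$, the groups have reward vectors
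$$\mu=(1,\tfrac12,0,\dots,0)\quad\text{and}\quad(\beta,1,0,\dots,0),\qquad\text{where }\beta=1-\frac{N_1}{2N_2}\Big(1-\frac\varepsilon2\Big).$$
The welfare of arm 1 exceeds that of arm 2 by $\varepsilon N_1/4\ge\varepsilon N/12$. It exceeds that of every other arm by at least $N/2$.

Take a behavior on $I$ with all regrets at most $R/2$. If its social welfare regret is at least $\varepsilon NT/24$, we are done. Otherwise $\tau_1\ge T/2$ and $\sum_{k\ge3}\tau_k\le\varepsilon T/12$. Since $K-2\ge K/3$, some $k\ge3$ has $\tau_k\le\varepsilon T/(4K)$.

Form $I'$ by changing the first group's rewards to the normalized vector
$$\mu'=(1-\varepsilon)\mu+\varepsilon(\mathbf 1-e_k).$$
Let these agents relabel the rewards $1,\frac{1+\varepsilon}2,\varepsilon,0$ as $1,\frac12,0,0$, and let everyone act as on $I$. The joint law of rules, votes and pulls is unchanged, and so are the second group's regrets. For an agent $i$ in the first group,
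$$G_i(\mu')\le(1-\varepsilon)G_i(\mu)+\varepsilon\sum_tf_t(a^t)_k .$$
Its regret is therefore at most $R/2+\varepsilon^2T/(4K)\le R$.

In $I'$, the welfare of arm 2 exceeds that of arm 1 by $\varepsilon N_1/4$. The social welfare regret on $I'$ is thus at least $\tau_1\varepsilon N/12\ge\varepsilon NT/24$. □

The same construction explains why part 2 of Theorem 4.2 uses a known bound $R$. Fix $\varepsilon=1/2$ and $k=3$. Suppose that an aggregator has social welfare regret $o(T)$ on $I$ against Exp3.P agents. Then $\tau_3=o(T)$ and $\tau_1=T-o(T)$. On $I'$, the relabeling agents have sublinear regret, yet the social welfare regret is linear. So no single aggregator has sublinear social welfare regret against every sublinear rate of individual regret.

## 7 Conclusion

### 7.1 Summary of Results

Single-arm votes and a final-round bound on expected regret suffice to recover each agent's means up to shift and scale. The linear price of anarchy in the example of [Kozik et al.] is therefore a feature of random sampling. The loss that no aggregator can avoid comes from the unknown scales, and it equals $m/(1+(m-1)\theta)$ whenever $m$ divides $N$. For equal ranges, fixed $N\ge2$, $K\ge3$ and $R\ge K^3\log T$, the best social welfare regret among $(R/2)$-feasible aggregators is $\Theta(\min\{T,\sqrt{KRT}\})$.

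### 7.2 Future Directions

Our upper and lower regret bounds differ by a factor $\sqrt N$, which arises because the agents are questioned one at a time. Can they be questioned in parallel? The exact rate for $R<K^3\log T$ is also open, as is the exact price of anarchy when $m$ does not divide $N$.

Our behavioral assumption is low regret, as in [Kozik et al.], and we do not claim that Elicit-First is strategyproof. An agent willing to incur large regret can misrepresent its preferences. It would be interesting to know how much welfare can be guaranteed against such agents.

## References

[Blum et al., 2008] Blum, A., Hajiaghayi, M., Ligett, K., and Roth, A. (2008). Regret minimization and the price of total anarchy. In *Proceedings of the 40th ACM Symposium on Theory of Computing*.

[Bubeck and Cesa-Bianchi, 2012] Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1).

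[Cesa-Bianchi et al., 2005] Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2005). A second-order perceptron algorithm. *SIAM Journal on Computing*, 34(3).

[Hossain et al., 2021] Hossain, S., Micha, E., and Shah, N. (2021). Fair algorithms for multi-agent multi-armed bandits. *Advances in Neural Information Processing Systems*, 34.

[Kozik et al.] Kozik, A., Yachbes, E., and Ngo, M. Voting-based multi-agent bandits. Manuscript.

[Maskin, 1999] Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66(1).

[Sakaue, 2026] Sakaue, S. (2026). Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826.

[von Neumann and Morgenstern, 1944] von Neumann, J. and Morgenstern, O. (1944). *Theory of Games and Economic Behavior*. Princeton University Press.

[Yorulmaz and Başar, 2026] Yorulmaz, A. E. and Başar, T. (2026). Learning and steering in incomplete-information games. arXiv:2611.07589.

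[B. Zhang et al., 2025] Zhang, B. H., Lin, T., Chen, Y., and Sandholm, T. (2025). Learning a game by paying the agents. arXiv:2503.01976.

[Y. Zhang et al., 2025] Zhang, Y., Ma, Y.-A., and Mazumdar, E. (2025). Learning to steer learners in games. arXiv:2502.20770.
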